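\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ITD}{\mathrm{ITD}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Bb}{\mathbb{B}}

\title{The Limits of Aggregation in Distributed Two-Sample Testing:\\ Separation Rates of the Integrated Transportation Distance Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Integrated Transportation Distance (ITD) test of Chen and Lin averages the squared 2-Wasserstein distances computed by $K$ clients and is calibrated by local permutations. We determine how much it gains from additional clients in the worst case. We assume distributions on $[0,1]^d$ with $d\ge2$, equal weights, and two samples of the same, sufficiently large, size $n$ at each client. The smallest squared ITD that the test detects uniformly has order $n^{-1/2}(\log 2K)^{-1/2}$ for $d=2$ and $K\le n/\log^8n$. For $d=3$ and every $K$ it has order $n^{-1/2}(\log(2\min\{K,n\}))^{-1/6}$. In both dimensions a kernel test reaches $n^{-1/2}K^{-1/4}$. For $d\ge5$ the order is $n^{-2/d}$ for every $K$, and we settle the remaining cases with $d\ge 2$ up to powers of $\log n$. The logarithmic rates come from an example in which sampling noise performs the transport between the two distributions at almost no extra cost. A small ball estimate for the empirical process over convex functions shows that this example is extremal.
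\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be probability measures on $\Omega=[0,1]^d$, and draw $n$ independent observations from each. A two-sample test has level $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. Most reasonable tests are consistent, meaning that their power tends to one against every fixed alternative. A finer measure of quality is the \emph{separation rate}: the smallest discrepancy between the distributions that guarantees power $1-\beta$.

\subsection{Two sample test with many clients}

Chen and Lin \cite{CL} consider $K$ clients. Client $k$ holds samples from its own pair $(P^k,Q^k)$, and the null hypothesis is that $P^k=Q^k$ for all $k$. With equal weights and equal sample sizes, their discrepancy and their statistic are
\[
\ITD^2=\frac1K\sum_{k=1}^KW_2^2(P^k,Q^k),\qquad
\widehat{\ITD}^2=\frac1K\sum_{k=1}^KW_2^2(P^k_n,Q^k_n),
\]
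where $P_n^k$ and $Q_n^k$ are the empirical measures. The purpose of averaging is to detect shifts too small for any one client to see. Their concentration bound \cite[Thm 5]{CL} puts the fluctuations of the statistic at order $(nK)^{-1/2}$, which suggests a polynomial gain in $K$. Their power theorem \cite[Thm 6]{CL} asserts consistency and gives no rate.

We show that for $d\ge2$ no rate with a polynomial gain holds, and we find the rate that does. The main cases are $d=2$ and $d=3$. There the test is rate optimal for one client, so the whole loss comes from aggregation. Fix a small $\varepsilon>0$ and let $n$ be large. To detect every alternative with $\ITD^2\ge\varepsilon n^{-1/2}$, the number of clients that the test needs is
\[
\exp\big(\Theta(\varepsilon^{-2})\big)\quad(d=2),\qquad\qquad \exp\big(\Theta(\varepsilon^{-6})\big)\quad(d=3).
\]
A kernel test needs only $O(\varepsilon^{-4})$ clients. Moreover, in every dimension $d\ge2$, even an unlimited number of clients improves the rate of the ITD test by at most a power of $\log n$. Theorem~\ref{thm:main} gives the precise statement. Its bounds match up to constants, except for $d=4$ and for $d=2$ with $K>n/\log^8n$, where logarithmic gaps remain.

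\subsection{Relevant work}

For one client, minimax testing under Wasserstein separation was studied in \cite{DoBa}, and \cite{LKP} gives the two-sample rate on the cube up to constants. Separation guarantees for permutation tests are proved in \cite{MS} for $W_1$ and in \cite{TS} for the sliced distance. For many clients, \cite{dlC} finds minimax rates under separation in Maximum Mean Discrepancy (MMD), and these improve polynomially with $K$. To our knowledge, the dependence on $K$ of a test that averages empirical transport costs has not been determined before.

Several of our tools are borrowed. Chaining over convex potentials follows \cite{Chizat}, and \cite{KBW} analyses permutation tests through two moments. Our use of symmetry and convexity is modelled on Anderson's inequality \cite{And}. The link between metric entropy and small ball probabilities is due, for Gaussian measures, to \cite{KL,LL}. Finally, \cite{Fatras} observed that a debiased minibatch Wasserstein loss can be negative. The rotated crosses in our second example are in the spirit of that counterexample.

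\section{The Optimal Transport Distance}

Throughout, $d\ge2$ and $\alpha,\beta>0$ with $\alpha+\beta<1$ are fixed, and $n\ge n_0$. The number $n_0$, the positive constants $c,C$, and the constants implied by $\asymp$ depend only on $d,\alpha,\beta$. We write $\sigma f=\int f\,d\sigma$, and $\|X\|_p$ for the $L^p$ norm of a random variable.

For measures $\mu,\nu$ on $\Omega$ of equal finite mass, $W_2^2(\mu,\nu)$ is the least integral of $|x-y|^2$ against a coupling. It is jointly convex, and for counting measures it is attained by a matching. Let $\Dc_i$ be the partition of $\Omega$ into $2^{id}$ dyadic cubes. By \cite[Prop.~1]{WB},
\begin{equation}\label{eq:dyadic}
W_2^2(\mu,\nu)\le C\sum_{i\ge1}4^{-i}\sum_{S\in\Dc_i}|\mu(S)-\nu(S)|.
\end{equation}

Let $\Fc$ consist of the differences of two convex functions on $\Omega$, each 1-Lipschitz and bounded by $1$ in absolute value. For a signed measure $\sigma$, put $\|\sigma\|=\sup_{f\in\Fc}|\sigma f|$. Optimal Kantorovich potentials can be chosen as $|x|^2$ minus a bounded Lipschitz convex function \cite[Ch.~5]{Vil}. Hence, for a suitable $C_0=C_0(d)$, the functional
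\[
\Phi(\sigma,\tau)=\sup\big\{\sigma u+\tau v:\ u,v\in C_0\Fc,\ \ u(x)+v(y)\le|x-y|^2\text{ for all }x,y\big\}
\]
equals $W_2^2$ on probability measures. On signed measures it is symmetric, jointly convex, and $C_0$-Lipschitz for $\|\cdot\|$ in each argument.

By Bronshtein's theorem \cite{Bro}, $\Fc$ is covered by $\exp(Cs^{-d/2})$ uniform balls of radius $s$. Symmetrization and Dudley's entropy bound have two standard consequences for independent, not necessarily identically distributed, variables $Z_i$ (compare \cite{Chizat}). The first is
\begin{equation}\label{eq:global}
\E\Big\|\frac1n\sum_{i=1}^n\big(\delta_{Z_i}-\mathrm{law}(Z_i)\big)\Big\|\le Cr_n,\qquad
r_n=\begin{cases}n^{-1/2},&d\le3,\\ n^{-1/2}\log n,&d=4,\\ n^{-2/d},&d\ge5.\end{cases}
\end{equation}
The second holds for $d\le3$ and any class $\mathcal G$ that contains $0$ and obeys the same covering bound:
\begin{equation}\label{eq:local}
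\E\sup_{f\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\big(f(Z_i)-\E f(Z_i)\big)\Big|\le Cn^{-1/2}\varsigma^{1-d/4},\qquad
\varsigma^2=\E\sup_{f\in\mathcal G}\frac1n\sum_{i=1}^nf(Z_i)^2.
\end{equation}
It follows by integrating $s^{-d/4}$ up to the empirical $L^2$ radius and applying Jensen's inequality.

\section{The Drift of the Empirical Transportation Cost}

A client's optimal matching cost is $F=nW_2^2(P_n,Q_n)$. A superscript $\pi$ means that a quantity is recomputed after the client's $2n$ observations are split uniformly at random into two groups of size $n$.

\begin{definition}
The drift of the pair $(P,Q)$ is $\Delta(P,Q)=\E F-\E F^\pi$.
\end{definition}

Averaging over clients reduces the noise and leaves the drift. The question is therefore how small the drift can be for a given value of $W_2(P,Q)$. Since $\E F^\pi$ can have order $\sqrt n$, estimation bounds say nothing once $W_2^2(P,Q)$ is a small multiple of $n^{-1/2}$. The following theorem covers that range. Put
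\[
\gamma=\frac{4-d}{2d}.
\]

\begin{theorem}\label{thm:drift}
Let $d\in\{2,3\}$, let $P\ne Q$ be probability measures on $\Omega$, and let $t=\sqrt n\,W_2^2(P,Q)$. Then
\[
\frac{\Delta(P,Q)}{\sqrt n}\ \ge\ \frac t8\exp\big(-Ct^{-1/\gamma}\big)-Cn^{-1/16}.
\]
\end{theorem}

The first term vanishes faster than any power of $t$. Section~\ref{sec:comb} shows that the drift can be this small, with the same exponent $1/\gamma$.

\section{Two sample test for distributed learning}

\subsection{Permutation test and separation rate}

All samples are independent, and the clients permute independently. Define
\[
p^+=\Pb\Big(\sum_kF_k^\pi\ge\sum_kF_k\ \Big|\ \text{data}\Big),\qquad
p^-=\Pb\Big(\sum_kF_k^\pi>\sum_kF_k\ \Big|\ \text{data}\Big).
\]
The \emph{ITD test} rejects if $p^+\le\alpha$ and accepts if $p^->\alpha$. Our results hold for any treatment of the remaining case, which arises from ties.

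\begin{definition}
The separation rate $\rho_{K,n}$ is the infimum of all $r>0$ such that the ITD test has power at least $1-\beta$ against every family $(P^k,Q^k)_{k\le K}$ on $\Omega$ with $\ITD^2\ge r$.
\end{definition}

\subsection{Theoretical properties}

The next theorem is our main result. Its upper bounds give a finite-sample form of consistency, uniform in $K$. Its lower bounds limit any further improvement.

\begin{theorem}\label{thm:main}
Let $n\ge n_0$, $K\ge1$ and $\ell=\log(2\min\{K,n\})$.
\begin{enumerate}[label=(\alph*)]
\item If $d=2$ and $K\le n/\log^8n$, then $\rho_{K,n}\asymp n^{-1/2}\ell^{-1/2}$. For $d=2$ and larger $K$,
\[
cn^{-1/2}\ell^{-5/2}\le\rho_{K,n}\le Cn^{-1/2}\ell^{-1/2}.
\]
\item If $d=3$, then $\rho_{K,n}\asymp n^{-1/2}\ell^{-1/6}$.
\item If $d=4$, then $cn^{-1/2}\le\rho_{K,n}\le Cn^{-1/2}\log n$.
\item If $d\ge5$, then $\rho_{K,n}\asymp n^{-2/d}$.
\end{enumerate}
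\end{theorem}

For $K=1$ and $d\le3$ the rate $n^{-1/2}$ is the best possible for any test, as measures on two points show. For large $K$ it is far from the best possible. The following benchmark is a routine combination of \eqref{eq:dyadic} with the summed MMD statistic, which is analysed in \cite{dlC}.

\begin{proposition}\label{prop:mmd}
For $d\in\{2,3\}$ there is a level $\alpha$ test, using one real number from each client, that has power at least $1-\beta$ whenever $\ITD^2\ge Cn^{-1/2}K^{-1/4}$.
\end{proposition}

\begin{remark}[Densities]
Our examples are singular, whereas \cite{CL} assumes densities. This makes no difference. Our lower bounds control the probability of $\{p^-\le\alpha\}$, which is a closed set of data because $p^-$ is lower semicontinuous. By the portmanteau theorem, they persist under sufficiently close weak approximation by smooth positive densities. We claim no uniform bound on these densities.
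\end{remark}

\begin{remark}[Finitely many permutations]
In \cite{CL}, the server estimates $p^\pm$ by recombining finite lists of permuted statistics. These estimates have the same means as $p^\pm$. Lemma~\ref{lem:power} below uses only these means. The proof of Lemma~\ref{lem:blind} gives $\E p^-\ge\frac12-b$, and hence power at most $(\frac12+b)/(1-\alpha)$. Thus Theorem~\ref{thm:main} also holds for that procedure, with lists of any length, provided $(1-\alpha)(1-\beta)>\frac12$.
\end{remark}

\section{Illustrations: Two Hard Alternatives}

\subsection{Two combs: a shift hidden by sampling noise}\label{sec:comb}

Let $q\ge1$ be an integer with $J=q^d\le\sqrt n$, and put $g=1/(4q+4)$. Measure coordinates in units of $g$. The \emph{sites} are the $J$ points of $\{4,8,\dots,4q\}^d$. We define two interlocking combs.
\begin{itemize}
\item The teeth of $A$ are the lines parallel to $e_1$ through the points $z-e_2$, for $z$ a site, cut to $0\le x_1\le4q+2$. Neighbouring teeth are joined by segments of length $4$ in the hyperplane $x_1=0$.
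\item The teeth of $B$ are the lines parallel to $e_1$ through the points $z+e_2$, cut to $2\le x_1\le4q+4$. They are joined in the same way in the hyperplane $x_1=4q+4$.
\end{itemize}
In the original units, the combs are $2g$ apart. Each site is at distance $g$ from each comb, and we call its nearest point there its \emph{foot}. Each comb is a connected union of segments of total length at most $CJg$. So there are surjections $\zeta_A:[0,1]\to A$ and $\zeta_B:[0,1]\to B$ with Lipschitz constant $\Lambda=CJg$.

Let $\nu_A,\nu_B$ be the images of the uniform law under these maps, and let $\nu$ be uniform on the sites. With $\delta=c_0\sqrt{J/n}$ for a small absolute constant $c_0$, the \emph{comb pair} is
\[
P=\tfrac12\nu+(\tfrac14+\delta)\nu_A+(\tfrac14-\delta)\nu_B,\qquad
Q=\tfrac12\nu+(\tfrac14-\delta)\nu_A+(\tfrac14+\delta)\nu_B.
\]
Let $D_z=n(P_n-Q_n)(\{z\})$, and let $L=\sum_z|D_z|$, summed over the sites. The law of $L$ does not depend on $\delta$.

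Sampling noise leaves each site with a surplus or a deficit. The site must exchange this amount with a comb, and the two combs are equally close. If the deficits are filled from $A$ and the surpluses are sent to $B$, mass passes from $A$ to $B$ at no extra cost. Transport along a comb is cheap, because it can be split into many short steps. The statistic therefore barely notices $\delta$ unless the noise is unusually small across the $J$ sites, which has probability exponentially small in $J$.

\begin{theorem}\label{thm:comb}
The comb pair has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $W_2^2(P,Q)\ge cn^{-1/2}J^{-\gamma}$.
\item $F^\pi\ge g^2L^\pi$, and $F=g^2(L+R)$ with $R\ge0$ and $\|R\|_2\le C(J^3+\sqrt n\,e^{-cJ})$.
\item $\sup_x\Pb(L^\pi-L=x)\le C\sqrt{J/n}$.
\end{enumerate}
\end{theorem}

Since $\E L=\E L^\pi$, part (ii) gives $\Delta/\sqrt n\le Ce^{-cJ}+CJ^3/\sqrt n$, while part (i) gives $t\ge cJ^{-\gamma}$. Hence the exponent in Theorem~\ref{thm:drift} is sharp.

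\subsection{Rotated crosses: a negative drift}

For very large $K$ the small drift of the comb pair could become visible. We cancel it with clients whose drift is negative.

Let $N=2^{jd}$ for an integer $j\ge0$, with $N=1$ if $d=2$ and $N\le n^{1/4}$ if $d\in\{3,4\}$. Put $h=2^{-j}/(10d)$, $r=h/3$ and $\lambda=1/200$. The \emph{hubs} are the centres $a$ of the cubes of $\Dc_j$. The \emph{relays} of a hub form the set
\[
V_a=\{a\}\quad(d=2),\qquad V_a=\{a,\ a\pm he_3\}\cup\big(a+2h\{-1,1\}^d\big)\quad(d\ge3).
\]
Its \emph{satellites} are the points $a+ru_i$, where $u_i=\cos(i\pi/4)e_1+\sin(i\pi/4)e_2$ and $0\le i\le7$.

In the \emph{cross pair}, $P$ gives mass $\lambda/(4n)$ to each satellite with even $i$, and $Q$ gives the same mass to each satellite with odd $i$. Both spread their remaining mass uniformly over all relays. Let $F_0$ be the matching cost after every observation at a satellite is moved to its hub. This map sends $P$ and $Q$ to the same measure.

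\begin{theorem}\label{thm:cross}
There is $M_0=M_0(d)$ such that, if $n/N\ge M_0$, the cross pair satisfies
\[
W_2^2(P,Q)\ge cN^{1-2/d}/n,\qquad \Delta(P,Q)\le-cN^{1-2/d},\qquad \|F-F_0\|_2+\|F^\pi-F_0^\pi\|_2\le CN.
\]
\end{theorem}

In particular, fix $n\ge n_0$ and give every client this pair. By Lemma~\ref{lem:power}, the power of the ITD test tends to zero as $K\to\infty$, although the two distributions differ at every client.

\section{Conclusion}

For equal weights and large equal sample sizes on the cube in dimension $d\ge2$, additional clients improve the worst-case performance of the ITD test by at most a polylogarithmic factor. In dimensions two and three the same discrepancy can be tested with a polynomial gain, so the limitation comes from using the empirical transport cost as the local summary. These are worst-case statements over alternatives that depend on $n$. They are compatible with consistency against a fixed alternative and with the simulations in \cite{CL}.

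We have not closed the logarithmic gaps for $d=4$ and for $d=2$ with $K>n/\log^8n$. Both examples need two dimensions, and we leave the rate for $d=1$ open.

\appendix
\section{Proofs of the Upper Bounds}

\subsection{From drift to power}

Let $H$ be the number of observations from $P$ in the first permuted group. It is hypergeometric, with mean $n/2$ and variance at most $n/4$. Given $H$, the two groups consist of independent draws: $H$ from $P$ and $n-H$ from $Q$ in the first, and the reverse in the second. Write $\bar\Delta=K^{-1}\sum_k\Delta(P^k,Q^k)$.

\begin{lemma}\label{lem:power}
If $\bar\Delta>0$, then $\Pb(p^+>\alpha)\le Cn/(K\bar\Delta^2)$. If $\bar\Delta<0$, then $\Pb(p^-\le\alpha)\le Cn/(K\bar\Delta^2)$.
\end{lemma}

\begin{proof}
Changing one observation changes a matching cost by at most $d$. The Efron--Stein inequality gives $\Var F\le Cn$ and $\Var(F^\pi\mid H)\le Cn$. Also $\E(F^\pi\mid H)$ is $2d$-Lipschitz in $H$, so $\Var F^\pi\le Cn$. Thus $S=\sum_k(F_k-F_k^\pi)$ has mean $K\bar\Delta$ and variance at most $CKn$. Since $\E p^+=\Pb(S\le0)$ and $\E(1-p^-)=\Pb(S\ge0)$, the claims follow from the inequalities of Chebyshev and Markov.
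\end{proof}

Put $\mu=(P+Q)/2$. Given $H$, the means of $P_n^\pi$ and $Q_n^\pi$ are
\begin{equation}\label{eq:mean}
\mu\pm(H/n-\tfrac12)(P-Q).
\end{equation}
Since $\Phi$ is Lipschitz and $\Phi(\mu,\mu)=0$, \eqref{eq:global} gives $\E F^\pi\le Cnr_n$. Jensen's inequality gives $\E F\ge nW_2^2(P,Q)$. Therefore
\begin{equation}\label{eq:crude}
\Delta(P,Q)\ge n\big(W_2^2(P,Q)-Cr_n\big).
\end{equation}

\subsection{A small ball estimate}

We use the duality of metric entropy \cite[Thm 1]{AMS}. Let $\Nc(S,T)$ be the least number of translates of $T$ that cover $S$. There are absolute constants $a,b>0$ such that
\begin{equation}\label{eq:ams}
\Nc(\Bb,s\Kc^\circ)\le\Nc(\Kc,as\Bb)^b\qquad(s>0)
\end{equation}
for every symmetric convex body $\Kc$, with polar $\Kc^\circ$, in a finite-dimensional Euclidean space with unit ball $\Bb$.

\begin{lemma}\label{lem:ball}
Let $d\in\{2,3\}$, let $P$ have finite support, and let $\xi,\xi'$ be independent copies of $P_n-P$. There is $C_1=C_1(d)$ such that, for all $s\ge n^{-1/4}$,
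\[
\Pb\big(\|\xi-\xi'\|\le C_1n^{-1/2}s^{1-d/4}\big)\ge\tfrac14\exp(-Cs^{-d/2}).
\]
\end{lemma}

\begin{proof}
Let $\Kc$ be the image of $\Fc$ in the Euclidean space $L^2(P)$. It is compact, convex and symmetric. It has interior because every polynomial is a multiple of an element of $\Fc$. Identify signed measures on the support of $P$ with their densities. The unit ball of $\|\cdot\|$ is then $\Kc^\circ$.

Applying \eqref{eq:local} to $\{f^2:f\in\Fc\}$ gives $\E\sup_{f\in\Fc}|\xi(f^2)|\le Cn^{-1/2}$. Hence the class $\{f\in\Fc:Pf^2\le s^2\}$ has $\varsigma^2\le s^2+Cn^{-1/2}\le Cs^2$. Apply \eqref{eq:local} to this class and use Markov's inequality. With $\eta=Cn^{-1/2}s^{1-d/4}$, we get with probability at least $1/2$ that
\[
\xi\in\eta(\Kc\cap s\Bb)^\circ=\eta\operatorname{conv}(\Kc^\circ\cup s^{-1}\Bb)\subset\eta(\Kc^\circ+s^{-1}\Bb).
\]
By \eqref{eq:ams} and Bronshtein's bound, $s^{-1}\Bb$ is covered by $m\le\exp(Cs^{-d/2})$ translates of $\Kc^\circ$. So the last set splits into $m$ Borel pieces $S_i$ of $\|\cdot\|$-diameter at most $4\eta$. By the Cauchy--Schwarz inequality, $\xi$ and $\xi'$ fall in the same piece with probability $\sum_i\Pb(\xi\in S_i)^2\ge1/(4m)$.
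\end{proof}

\subsection{Proof of Theorem \ref{thm:drift}}

Both sides are continuous under weak convergence, so we may assume that $P$ and $Q$ have finite support. By \eqref{eq:crude} we may also assume $t\le C$. Then $w=W_2(P,Q)\le Cn^{-1/4}$. Write $U\simeq U'$ if $|U-U'|$, or $\|U-U'\|$ for measures, has mean at most $Cn^{-9/16}$.

\emph{Step 1: a common noise.} Draw $(X_i,Y_i)_{i\le2n}$ independently from an optimal coupling of $P$ and $Q$. Let $\xi$ and $\xi'$ be the centred empirical measures of $(X_i)_{i\le n}$ and $(X_i)_{i>n}$. Realize the observed samples as $(X_i)_{i\le n}$ and $(Y_i)_{i>n}$. To realize the law of the permuted samples, take an independent uniform $n$-subset $I$ of $\{1,\dots,2n\}$. Set $Z_i=X_i$ for $i\in I$ and $Z_i=Y_i$ otherwise, and use the groups $(Z_i)_{i\le n}$ and $(Z_i)_{i>n}$.

Given $I$, apply \eqref{eq:local} to the functions $f(z)-f(x)$, $f\in\Fc$, evaluated at $(Y_i,X_i)$ or at $(Z_i,X_i)$. Here $\varsigma\le2w$, so the bound is $Cn^{-1/2}w^{1-d/4}\le Cn^{-9/16}$. Also $\|P-Q\|\le2w$, so the second term in \eqref{eq:mean} is $\simeq0$. Therefore
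\[
P_n=P+\xi,\qquad Q_n\simeq Q+\xi',\qquad P_n^\pi\simeq\mu+\xi,\qquad Q_n^\pi\simeq\mu+\xi'.
\]

\emph{Step 2: symmetry and convexity.} Define
\[
G=\tfrac12\Phi(P+\xi,Q+\xi')+\tfrac12\Phi(Q+\xi,P+\xi')-\Phi(\mu+\xi,\mu+\xi').
\]
Convexity gives $G\ge0$. The first two terms have the same mean, because $\Phi$ is symmetric and $(\xi,\xi')$ is exchangeable. By Step 1, $\Delta/n\ge\E G-Cn^{-9/16}$.

\emph{Step 3: the gain when $\xi$ is close to $\xi'$.} Let $(u,v)$ attain $\Phi(P,Q)=w^2$. Use $(u,v)$ in the first term of $G$ and $(v,u)$ in the second. This gives
\[
G\ge w^2-C_0\|\xi-\xi'\|+\tfrac12(\xi+\xi')(u+v)-\Phi(\mu+\xi,\mu+\xi).
\]
The last term is $\simeq\Phi(P_n^\pi,P_n^\pi)=0$. Since $u(X_1)+v(Y_1)=|X_1-Y_1|^2$ almost surely and $v$ is Lipschitz, we have $|(u+v)(X_1)|\le C|X_1-Y_1|$. Hence $\E|\xi(u+v)|\le Cwn^{-1/2}$, and the third term is also $\simeq0$. Combining this with $G\ge0$, we obtain
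\[
\frac{\Delta}{\sqrt n}\ge\frac t2\,\Pb\big(C_0\|\xi-\xi'\|\le w^2/2\big)-Cn^{-1/16}.
\]
Define $s$ by $2C_0C_1s^{1-d/4}=t$, so that $s^{-d/2}=Ct^{-1/\gamma}$. If $s\ge n^{-1/4}$, Lemma~\ref{lem:ball} proves the theorem. Otherwise $t\le Cn^{-1/16}$, and the theorem follows from $\Delta/\sqrt n\ge-Cn^{-1/16}$. \qed

\subsection{Upper bounds in Theorem \ref{thm:main}}

Let $M$ be a large constant. If $d\ge4$ and $\ITD^2\ge Mr_n$, then \eqref{eq:crude} gives $\bar\Delta\ge(M-C)\sqrt n$. By Lemma~\ref{lem:power}, the Type II error is at most $\beta$ for large $M$.

Now let $d\in\{2,3\}$, put $t_k=\sqrt n\,W_2^2(P^k,Q^k)$, and suppose that the average of the $t_k$ is at least $\tau=M\ell^{-\gamma}$. The clients with $t_k\ge\tau/2$ contribute at least $\tau/2$ to this average. Clients with $t_k=0$ have zero drift. Theorem~\ref{thm:drift} therefore gives, for large $M$,
\[
\frac{\bar\Delta}{\sqrt n}\ge\frac{M\ell^{-\gamma}}{16}\exp\big(-CM^{-1/\gamma}\ell\big)-Cn^{-1/16}\ge cMe^{-\ell/16}-Cn^{-1/16}.
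\]
We have $e^{\ell}\le2n$ and $e^\ell\le2K$. So for large $M$ the right side is at least $cMK^{-1/2}$. Lemma~\ref{lem:power} bounds the Type II error by $C/M^2\le\beta$. \qed

\subsection{Proof of Proposition \ref{prop:mmd}}

Use the bounded kernel $\sum_{i\ge1}2^{-i/2}\,\mathbf 1\{x\text{ and }y\text{ lie in the same cube of }\Dc_i\}$. Its squared MMD is
\[
m(P,Q)=\sum_{i\ge1}2^{-i/2}\sum_{S\in\Dc_i}\big(P(S)-Q(S)\big)^2.
\]
Since $4^{-i}2^{id/2}\le2^{-i/2}$, \eqref{eq:dyadic} and the Cauchy--Schwarz inequality give $W_2^2\le C\sqrt m$. Thus the average $\bar m$ over clients is at least $c(\ITD^2)^2$.

Each client sends the unbiased $U$-statistic for $m$ \cite{Gretton}. By the Hoeffding decomposition, its variance is at most $C(m/n+n^{-2})$. The server rejects when the average exceeds $C/(n\sqrt K)$. Chebyshev's inequality gives level $\alpha$, and gives power $1-\beta$ once $\bar m$ is a sufficiently large multiple of $1/(n\sqrt K)$. \qed

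\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem \ref{thm:comb}}

(i) A mass of at least $P(A)-Q(A)=2\delta$ must leave $A$ and travel a distance of at least $g$. So $W_2^2(P,Q)\ge2\delta g^2\ge cn^{-1/2}J^{1/2-2/d}$.

\medskip
(ii) At least $|D_z|$ observations at a site $z$ are matched outside $z$. A pair joining a site to a comb costs at least $g^2$, and a pair joining two sites costs at least $16g^2$. Hence $F\ge g^2L$, and likewise $F^\pi\ge g^2L^\pi$. It remains to bound $F$ from above.

\emph{Step 1: the noise exceeds the shift.} Let $D^\pm=\sum_z(D_z)_\pm$ and $D_A=n(P_n-Q_n)(A)$. Each $D_z$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. It has $\E D_z^2\asymp n/J$ and $\E D_z^4\le C(n/J)^2$. By H\"older's inequality, $\E D^\pm\ge c_1\sqrt{nJ}$ for an absolute $c_1\in(0,1]$.

Take $c_0=c_1/8$, so that $\delta\le1/8$ and $\E D_A=c_1\sqrt{nJ}/4$. One observation changes each of $D^+,D^-,D_A$ by at most one. McDiarmid's inequality shows that the event
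\[
\mathcal E=\{|D_A|\le\min(D^+,D^-)\}
\]
has $\Pb(\mathcal E^c)\le Ce^{-cJ}$. We also have $\|L\|_4+\|D_A\|_4\le C\sqrt{nJ}$.

\emph{Step 2: a matching.} Generate each observation on a comb from a uniform parameter in $[0,1]$. Condition on the site or comb to which each observation belongs. The parameters remain independent and uniform, and the assignments below are made without looking at them.

Match as many observations as possible within each site. This leaves $D^+$ from the first sample and $D^-$ from the second.
\begin{itemize}
\item On $\mathcal E$, assign to $A$ exactly $|D_A|$ of these, taken from the sample that has fewer points on $A$. Assign the others to $B$.
\item On $\mathcal E^c$, assign all of them to $B$. Also reassign to $B$, with parameter $0$, exactly $|D_A|$ observations on $A$ from the sample that has more points there.
\end{itemize}
Give every assigned site observation a parameter that is mapped to its foot. Each comb now has equally many points from the two samples. Match them in increasing order of parameter.

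Consider a matched pair with parameters $s,s'$ that contains no observation reassigned from $A$. Two comb observations cost at most $\Lambda^2(s-s')^2$. So do two site observations, because both are displaced from their feet by the same vector. A site observation and a comb observation cost at most $g^2+3\Lambda^2(s-s')^2$. Indeed, if $\Lambda|s-s'|\le g$, the comb observation lies on the same tooth as the foot, and Pythagoras' theorem applies. Otherwise the triangle inequality suffices.

Let $\Sigma$ be the sum of $(s-s')^2$ over the pairs on both combs. We have shown that
\begin{equation}\label{eq:combcost}
F\le g^2L+3\Lambda^2\Sigma+d|D_A|\mathbf 1_{\mathcal E^c}.
\end{equation}

\emph{Step 3: the cost along the combs.} For each comb and each sample, let $s_1,\dots,s_k$ be the uniform parameters that were retained, and consider $\sup_{x\in[0,1]}|\#\{i:s_i\le x\}-kx|$. Let $Z$ be the sum of these four quantities. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\|Z\|_4\le C\sqrt n$.

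At most $L+|D_A|$ other parameters were inserted. Suppose a comb has $m$ points from each sample, and compare the $i$th smallest parameter of each sample with $i/m$. This shows that matched parameters differ by at most $(Z+L+|D_A|)/m$. So the comb contributes at most $(Z+L+|D_A|)^2/m$ to $\Sigma$.

Both combs have $m\ge n/16$ except with probability $Ce^{-cn}$, and $\Sigma\le n$ always. Thus $\|\Sigma\|_2\le CJ$. Since $\Lambda=CJg$ and $g^{-2}\le CJ$, \eqref{eq:combcost} gives
\[
\|R\|_2\le CJ^3+CJ\|D_A\|_4\,\Pb(\mathcal E^c)^{1/4}\le C\big(J^3+\sqrt n\,e^{-cJ}\big).
\]

\medskip
(iii) Fix a site $z$. Condition on the data and on the permuted groups of all observations at the other sites. Let $m$ observations remain, of which $m_z$ lie at $z$ and $m_1$ must go to the first group. The number $Y$ of observations at $z$ that go to the first group is hypergeometric, with variance
\[
\frac{m_1(m-m_1)\,m_z(m-m_z)}{m^2(m-1)}.
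\]
Under both $P$ and $Q$, each site has mass $1/(2J)$. By binomial tail bounds, $m_z\ge n/(2J)$ and $m_1,\,m-m_1,\,m-m_z\ge n/4$, except with probability $Ce^{-cn/J}\le C\sqrt{J/n}$. The variance is then at least $cn/J$. A hypergeometric law is log-concave, so its atoms are at most $C$ divided by its standard deviation. Finally, $L^\pi-L$ equals $|2Y-m_z|$ plus a quantity fixed by the conditioning. \qed

\subsection{Proof of Theorem \ref{thm:cross}}

The even satellites carry $P$-mass $\lambda N/n$ and lie at distance at least $ch$ from the support of $Q$. As $h\asymp N^{-1/d}$, the first bound follows.

Let $m_a\sim\mathrm{Bin}(2n,\lambda/n)$ be the number of observations at satellites of $a$. Both $|F-F_0|$ and $|F^\pi-F_0^\pi|$ are at most $d\sum_am_a$, which gives the third bound.

We turn to the drift. Consider the partial matchings between the two samples among these $m_a$ observations. Let $S_a\in[0,m_a/2]$ be the largest value of $\sum\langle u,u'\rangle$, summed over the matched pairs $(a+ru,a+ru')$. Then
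\[
\Gamma_a=r^2(m_a-2S_a)
\]
is the least cost of a partial matching in which each unmatched observation is charged $r^2$. Put $M=n/N$. Steps 1 to 3 prove
\begin{equation}\label{eq:split}
\E\Big|F-F_0-\sum_a\Gamma_a\Big|\le Ch^2NM^{-1/12}.
\end{equation}
They apply verbatim to the permuted samples, because $P$ and $Q$ give the same mass to each relay and the same total mass to the satellites of each hub.

\emph{Step 1: rerouting through relays.} Let $x$ be a satellite of $a$, and let $y$ be a relay or a satellite of another hub. We claim that some $b\in V_a$ satisfies
\begin{equation}\label{eq:route}
r^2+|a-b|^2+|b-y|^2\le|x-y|^2.
\end{equation}
This is equivalent to $\langle x-a,y-a\rangle\le\langle b-a,y-b\rangle$, which we check in three cases.
\begin{itemize}
\item If $y=a$ or $y=a\pm he_3$, take $b=a$. Both sides vanish.
\item If $y=a+2h\epsilon$ with $\epsilon\in\{-1,1\}^d$, take $b=a+h\epsilon_3e_3$. The right side is $h^2$, and the left is at most $2\sqrt2\,h^2/3$.
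\item If $y$ belongs to another hub, then $|y-a|_1\ge4dh$. Take $b=a+2h\epsilon$, where $\epsilon\in\{-1,1\}^d$ is a sign vector of $y-a$. The right side is $2h|y-a|_1-4dh^2\ge h|y-a|$, and the left is at most $r|y-a|$.
\end{itemize}

Let $\omega=\sum_am_a\sum_{v\in V_a}\delta_v$. Define $F^+$ and $F_0^+$ as $F$ and $F_0$, but with the points of $\omega$ added to both samples. Then
\begin{equation}\label{eq:sandwich}
F^+\le F_0+\sum_a\Gamma_a,\qquad F\ge F_0^++\sum_a\Gamma_a.
\end{equation}
For the first inequality, use the optimal partial matchings, and match each remaining satellite observation to an added point at its hub. What is left is the configuration defining $F_0$, together with coincident pairs that cost nothing.

For the second, take an optimal matching for $F$. The pairs among satellites of one hub form a partial matching, and they cost nothing once moved to the hub. At every other satellite endpoint apply \eqref{eq:route}, doing so twice for a pair with two such endpoints. Each application sets aside the charge $r^2$, moves the endpoint to its hub, and routes the pair through one added pair of points at $b\in V_a$. At most $m_a$ added pairs are needed in $V_a$. The result is an admissible matching for $F_0^+$, and the costs set aside at $a$ total at least $\Gamma_a$.

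\emph{Step 2: a bound on all the costs.} Let $D$ be the difference of the two counting measures after all satellite observations are moved to their hubs. Put
\[
\Xi=C\sum_{i=1}^j4^{-i}\sum_{S\in\Dc_i}|D(S)|+Ch^2\Big(\sum_{v}|D(\{v\})|+\sum_am_a\Big),
\]
where $v$ runs over the relays. A hub shares its cube of $\Dc_j$ with its relays and satellites. So by \eqref{eq:dyadic}, $\Xi$ bounds the cost after any subset of the satellite observations is moved to the hubs. It still does so after a common measure is added to or removed from both samples.

The moved samples have the same law. Hence $\E\sum_S|D(S)|\le\sqrt{2nk}$ for any partition into $k$ sets, and
\begin{equation}\label{eq:Xi}
\E\Xi\le C\sqrt n\sum_{i=0}^j2^{i(d/2-2)}\le Ch^2NM^{2/3}.
\end{equation}
To check the last inequality for $d\ge5$, note that the middle expression is at most $Ch^2NM^{1/2}$. For $d\le4$ it is at most $C(j+1)\sqrt n$, and our restrictions on $N$ give $j+1\le Ch^2N$ and $\sqrt n\le M^{2/3}$.

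\emph{Step 3: removing the added points.} Call a hub $a$ \emph{bad} if one of the samples has fewer than $M^{3/4}m_a$ observations at some $v\in V_a$. Suppose first that no hub is bad. The function
\[
\phi(s)=W_2^2(nP_n+s\omega,\,nQ_n+s\omega)
\]
is then defined and convex for $s\ge-M^{3/4}$, with values in $[0,\Xi]$. So $F-F^+=\phi(0)-\phi(1)\le M^{-3/4}\Xi$. Likewise $F_0-F_0^+\le M^{-3/4}\Xi$. By \eqref{eq:sandwich},
\[
\Big|F-F_0-\sum_a\Gamma_a\Big|\le M^{-3/4}\Xi.
\]

In general, let $Y=\sum_{a\text{ bad}}m_a$, and first move these $Y$ observations to their hubs. No bad hub then remains. This leaves $F_0$ unchanged and changes $\sum_a\Gamma_a$ by at most $r^2Y$. By the triangle inequality it changes $\sqrt F$ by at most $2r\sqrt Y$, and so it changes $F$ by at most $4r\sqrt{Y\Xi}$. Thus
\[
\Big|F-F_0-\sum_a\Gamma_a\Big|\le M^{-3/4}\Xi+r^2Y+4r\sqrt{Y\Xi}.
\]
Each relay count is binomial with mean at least $cM$, and $\Pb(m_a\ge x)\le Ce^{-x}$. So a hub is bad with probability at most $C\exp(-cM^{1/4})$, and $\E Y\le CN\exp(-cM^{1/4})$. Together with \eqref{eq:Xi} and the Cauchy--Schwarz inequality, this proves \eqref{eq:split}.

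\emph{Step 4: the local gain.} For independent uniform directions, $\E\langle u,u'\rangle_+$ is $1/4$ if they come from the same cross and $\sqrt2/4$ if they come from different crosses. Given $m_a=2$, the two observations come from different samples with probability $\varrho=n/(2n-1)\in(\frac12,\frac23]$. Independently, the permutation separates them with the same probability. Hence
\[
\E(S_a-S_a^\pi\mid m_a=2)=\varrho\frac{\sqrt2}4-\varrho\Big(\varrho\frac{\sqrt2}4+\frac{1-\varrho}4\Big)=\varrho(1-\varrho)\frac{\sqrt2-1}4\ge\frac1{50}.
\]
Also $\Pb(m_a=2)\ge\frac32\lambda^2(1-2\lambda)\ge\lambda^2$. If $m_a\le1$, then $S_a=S_a^\pi=0$. If $m_a\ge3$, then $S_a^\pi\le m_a(m_a-1)(m_a-2)/4$, and this bound has mean at most $2\lambda^3$. Therefore
\[
\E(S_a-S_a^\pi)\ge\lambda^2/50-2\lambda^3=\lambda^2/100.
\]
Since $\E F_0=\E F_0^\pi$, \eqref{eq:split} gives $\Delta\le-r^2N\lambda^2/50+Ch^2NM^{-1/12}$. This is at most $-cN^{1-2/d}$ when $M\ge M_0$. \qed

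\subsection{Lower bounds in Theorem \ref{thm:main}}

For $d\ge5$, give every client the cross pair with the largest $N=2^{jd}\le n/M_0$. Then $\ITD^2\ge cn^{-2/d}$ and $\bar\Delta\le-cn^{1-2/d}$. By Lemma~\ref{lem:power}, the power is at most $Cn^{4/d-1}/K$, which is below $1-\beta$ for $n\ge n_0$.

Now let $d\le4$. We give $K_1\ge1$ clients the comb pair, and any others the cross pair. Set $U_k=g^2L_k$ for a comb client and $U_k=F_{0,k}$ for a cross client. Put
\[
U=\sum_kU_k,\qquad V=\sum_{\text{comb}}g^2R_k+\sum_{\text{cross}}\big[(F_k-U_k)-(F_k^\pi-U_k^\pi)\big].
\]

\begin{lemma}\label{lem:blind}
Let $\theta>0$ and $x=\theta g^2\sqrt{nK_1/J}$. Then $\Pb(p^-\le\alpha)\le\alpha+2\sqrt b$, where
\[
b=C\big(\theta+\sqrt{J/n}\big)+\Pb(V>x).
\]
\end{lemma}

\begin{proof}
Merge the two combs into a single point, and move each satellite to its hub. The resulting data satisfy the null hypothesis and determine $U$. So $p_0=\Pb(U^\pi\ge U\mid\text{data})$ satisfies $\Pb(p_0\le s)\le s$ for all $s\ge0$.

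Because $F_k^\pi\ge U_k^\pi$ for comb clients, we have $V\ge\sum_k(F_k-F_k^\pi)+U^\pi-U$. Thus the inequalities $U^\pi\ge U$ and $\sum_kF_k^\pi\le\sum_kF_k$ together imply $0\le U^\pi-U\le V$. It follows that
\[
\E(p_0-p^-)_+\le\Pb(0\le U^\pi-U\le x)+\Pb(V>x).
\]

We use Kesten's inequality \cite{Kesten}; see also \cite{MR}. If i.i.d.\ integer-valued variables have all atoms at most $\kappa\le1/2$, then a sum of $k$ of them has all atoms at most $C\kappa/\sqrt k$. By Theorem~\ref{thm:comb}(iii), the atoms of $\sum_{\text{comb}}(L_k^\pi-L_k)$ are at most $C\sqrt{J/(nK_1)}$. Given the cross clients, at most $x/g^2+1$ values of this sum put $U^\pi-U$ in $[0,x]$. Hence $\E(p_0-p^-)_+\le b$. Finally,
\[
\Pb(p^-\le\alpha)\le\Pb(p_0\le\alpha+\sqrt b)+\Pb(p_0-p^->\sqrt b)\le\alpha+2\sqrt b.\qedhere
\]
\end{proof}

Since $\alpha<1-\beta$, it suffices to make $b$ smaller than a given positive constant. Fix $\theta$ small. It remains to make $\Pb(V>x)$ small.

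\emph{Case 1: $K\le n/\log^8n$.} Take $K_1=K$, and let $J$ be the least $d$th power that is at least $M\ell$, for a large constant $M$. By Theorem~\ref{thm:comb}(ii) and Markov's inequality,
\[
\Pb(V>x)\le\frac C\theta\Big(\sqrt{KJ^7/n}+\sqrt{KJ}\,e^{-cJ}\Big).
\]
We have $K\le e^{J/M}$ and $J\ge M\log2$, so the second term is small for large $M$, uniformly in $K$. With $M$ fixed, $KJ^7/n\le CM^7/\log n$, so the first term is small for $n\ge n_0$. Theorem~\ref{thm:comb}(i) now gives $\rho_{K,n}\ge cn^{-1/2}\ell^{-\gamma}$.

\emph{Case 2: $K>n/\log^8n$.} Here $\ell\asymp\log n$. Choose $J\asymp\log n$ so large that $\|R\|_2\le CJ^3$. A comb client then contributes at most $CJ^{3-2/d}$ to $\E V$. A cross client contributes its drift, which is at most $-cN^{1-2/d}$.
\begin{itemize}
\item For $d\in\{3,4\}$, take $N\asymp n^{1/4}$ and $K_1=\lfloor K/2\rfloor$.
\item For $d=2$, take $N=1$ and $K_1=\lfloor c_2K/J^2\rfloor$, with $c_2>0$ small.
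\end{itemize}
In both cases $K_1\ge1$ and $\E V\le0$ for $n\ge n_0$. Theorems~\ref{thm:comb} and~\ref{thm:cross} give $\Var V\le CK(J^6+N^2)\le CK\sqrt n$. Also $x^2\ge c\theta^2Kn/J^5$. By Chebyshev's inequality, $\Pb(V>x)\le C\theta^{-2}J^5n^{-1/2}$, which is small for $n\ge n_0$. Therefore
\[
\rho_{K,n}\ge c\,\frac{K_1}K\,n^{-1/2}J^{-\gamma}.
\]
This has order $n^{-1/2}\ell^{-\gamma}$ for $d\in\{3,4\}$ and order $n^{-1/2}\ell^{-5/2}$ for $d=2$. Since $\gamma=\frac12,\frac16,0$ for $d=2,3,4$, the proof is complete. \qed

\end{document}
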